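# A threshold for stationarity of all accumulation points in the spectral projected gradient method for stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Spectral Projected Gradient method of Krejić and Krklec Jerinkić for minimizing a smooth, possibly nonconvex expectation over a compact convex set. The method uses cumulative i.i.d. samples and moves the sample size up or down by comparing the predicted decrease with a precision measure $\nu(x,N)$, which is bounded away from zero for each $N$. Without a growth condition on the sample sizes, only some accumulation points were known to be stationary. We prove that almost surely all of them are, provided that the square of a suitable sampling error is negligible compared with $\nu$. This covers the usual sample variance and iterated logarithm measures whenever the gradients have an envelope with a moment of order greater than $4/3$. If the gradients and Hessians have square integrable envelopes, it is enough that $N\nu(x,N)/\ln\ln N\to\infty$ uniformly. This threshold is sharp. For $\nu=(\ln\ln N)^q/N$ with $0\le q\le1$, and unit increments of the lower bound on the sample size, we construct problems with bounded noise on which the method has a nonstationary accumulation point with probability arbitrarily close to one.

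**Key words:** spectral projected gradient, sample average approximation, variable sample size, almost sure convergence, law of the iterated logarithm

## 1 Introduction

The subject of this paper is the constrained problem

$$\min f(x)=E[F(x,\xi)]\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is convex and compact and $F(\cdot,\xi)$ is smooth but need not be convex. Since $f$ can seldom be evaluated, one works with the Sample Average Approximation (SAA)

$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i).$$

A variable sample size method uses $f_{N_k}$ at iteration $k$. Early asymptotic results for such methods are due to Wardi [18] and Yan and Mukai [20]. Schedules that may also reduce the sample size were developed for finite samples by Bastin et al. [3] and Krejić and Krklec [10].

Krejić and Krklec Jerinkić [11] combined an unbounded schedule of this kind with the Spectral Projected Gradient (SPG) method of Birgin et al. [4]. Their schedule is driven by a precision measure $\nu(x,N)$. They proved that, almost surely, some accumulation point is stationary, and so is every limit of a subsequence whose indices have bounded gaps [11, Theorems 4.2 and 4.3]. To reach all accumulation points they required the SAA error bounds to be summable along the run [11, Theorem 4.4], and proposed to enforce this by a switch to exponential growth. They considered the full conclusion unattainable in their setting without such a requirement.

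The strongest related result that we know is due to Atenas et al. [2]. For a proximal subgradient method with cumulative samples, they prove that all accumulation points of bounded runs are almost surely stationary, with no prescribed growth rate. They allow nonsmooth integrands, but need a square integrable Lipschitz modulus, an integrable upper curvature bound and a *nondecreasing* schedule. The adaptive method of Krklec Jerinkić and Ostojić [12] also has a nondecreasing schedule and is restricted to convex problems. Jastrzębski [8] allows the sample size to decrease, but uses fresh, conditionally unbiased samples and a constant step for unconstrained problems with a Lipschitz gradient. None of these results applies to the method of [11], whose sample size oscillates and whose iterates depend on the samples being reused.

Our aims are the following, both for the unmodified method.

a) We prove that almost surely every accumulation point is stationary, under a condition that compares $\nu$ with the sampling error and does not involve the sequence $\{N_k\}$ (Theorem 4.2). The condition holds for the measure implemented in [11] and for the iterated logarithm bound discussed there, provided that the gradient envelope has a moment of order $p>4/3$. No integrability of the Hessians is needed, and the gradient variance may be infinite.

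b) We locate the point where this guarantee ends. With square integrable envelopes for the gradients and Hessians, it holds whenever $\nu$ is of larger order than $\ln\ln N/N$, and the stationarity residuals are then square summable (Theorem 4.3). If the lower bound on the sample size is raised in unit steps, the guarantee fails for $\nu=(\ln\ln N)^q/N$, $0\le q\le1$ (Theorem 5.1). This includes the choice $\nu=1/N$ mentioned in [11]. Hence the assumptions of [11] alone do not give the full conclusion.

Section 2 collects the assumptions and Section 3 recalls the method. The convergence results are proved in Section 4 and the counterexample is built in Section 5. Section 6 concludes. We write a.s. for "almost surely".

## 2 Preliminaries

All functions $f_N$ are built from one sequence $\xi^1,\xi^2,\dots$. The first five assumptions are those of [11].

**Assumption A1.** $\Omega$ is a convex compact subset of $\mathbb R^n$.

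**Assumption A2.** Each $F(\cdot,\xi)$ is $C^2$ on a fixed bounded open set containing $\Omega$. On $\Omega$, both $|F|$ and $\|\nabla F\|$ are bounded by integrable functions of $\xi$, and $\nabla f(x)=E[\nabla F(x,\xi)]$.

**Assumption A3.** The vectors $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

Under A1–A3, $f$ and $\nabla f$ are continuous on $\Omega$. The uniform law of large numbers (Shapiro et al. [15, Theorem 7.48]) gives

$$D_N:=\max_{x\in\Omega}\|\nabla f_N(x)-\nabla f(x)\|\to0\quad\text{a.s.} \tag{2}$$

Let $N_0$ be the initial sample size. Smaller sizes are never used.

**Assumption A4.** For every $N\ge N_0$,
$$\nu_N:=\min_{N_0\le N'\le N}\ \inf_{x\in\Omega}\nu(x,N')>0.$$

The sequence $\{\nu_N\}$ is nonincreasing. The measure $\nu$ may depend on the sample, in which case A4 is required a.s. The two statistical measures considered in [11] are

$$\nu(x,N)=c\,\frac{\hat\sigma(x,N)}{\sqrt N}\qquad\text{and}\qquad \nu(x,N)=C(x)\sqrt{\frac{\ln\ln N}{N}}, \tag{3}$$

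where $c>0$ and $\hat\sigma^2(x,N)$ is the sample variance of $F(x,\xi^1),\dots,F(x,\xi^N)$.

**Assumption A5.** The function $\gamma:\mathbb N\to(0,1)$ increases to $1$.

The next assumption is also made in [11]. We state it only for comparison.

**Assumption A6.** There is a deterministic function $e(x,N)$, tending to zero uniformly in $x$, such that a.s. $|f_N(x)-f(x)|\le e(x,N)$ on $\Omega$ for all large $N$.

We measure the sampling error through increments. Put $\Delta_N=f-f_N$ and let $a_N$ be the smallest $a\ge0$ such that

$$|\Delta_N(x')-\Delta_N(x)|\le a\|x'-x\|+a^2\quad\text{for all }x,x'\in\Omega. \tag{4}$$

Clearly $a_N\le D_N$. The term $a^2$ will let us estimate $a_N$ without information on second derivatives.

**Assumption A7.** $a_N^2/\nu_{N+1}\to0$ a.s.

**Notation.** The Euclidean projection on $\Omega$ is $P_\Omega$. The stationarity residual is $r(x)=\|P_\Omega(x-\nabla f(x))-x\|$, which is continuous and vanishes exactly at the stationary points of (1). We also write

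$$g_k=\nabla f_{N_k}(x_k),\qquad K(\xi)=\max_{x\in\Omega}\|\nabla F(x,\xi)\|,\qquad L(\xi)=\max_{x\in\Omega}\|\nabla^2F(x,\xi)\|.$$

## 3 Algorithms

Both algorithms below are from [11]. The data are $x_0\in\Omega$, $N_0=N_0^{\min}$, $0<\alpha_{\min}<\alpha_{\max}$, $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$, $\beta,\eta\in(0,1)$, and a positive summable sequence $\{\varepsilon_k\}$.

**Algorithm 1** (iteration $k$)

*Step 1.* If $P_\Omega(x_k-g_k)=x_k$, raise $N_k$ by one until this equality fails, and then put $N_k^{\min}=N_k$.

*Step 2.* Put $p_k=P_\Omega(x_k-\alpha_kg_k)-x_k$.

*Step 3.* Let $\lambda_k$ be the largest of $1,\beta,\beta^2,\dots$ for which
$$f_{N_k}(x_k+\lambda_kp_k)\le f_{N_k}(x_k)+\eta\lambda_kp_k^Tg_k+\varepsilon_k.$$
Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $dm_k=-\lambda_kp_k^Tg_k$.

*Step 4.* Obtain $N_{k+1}$ and $N_{k+1}^{\min}$ from Algorithm 2.

*Step 5.* With $I=\min\{N_k,N_{k+1}\}$, let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to
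$$\frac{s_k^Ts_k}{s_k^T(\nabla f_I(x_{k+1})-\nabla f_I(x_k))}.$$
A zero denominator gives $\alpha_{k+1}=\alpha_{\max}$.

**Algorithm 2**

*Step 1.* Start from $N=\max\{N_k,N_k^{\min}\}$. If $dm_k>\nu(x_k,N_k)$, lower $N$ by one as long as $dm_k>\nu(x_k,N)$ and $N>N_k^{\min}$. If $dm_k<\nu(x_k,N_k)$, raise $N$ by one as long as $dm_k<\nu(x_k,N)$. Call the resulting value $N_k^+$.

*Step 2.* Keep $N_{k+1}=N_k$ if $N_k^+<N_k$ and
$$\rho_k:=\left|\frac{f_{N_k^+}(x_k)-f_{N_k^+}(x_{k+1})}{f_{N_k}(x_k)-f_{N_k}(x_{k+1})}-1\right|\ge\frac{N_k-N_k^+}{N_k}.$$
In all other cases $N_{k+1}=N_k^+$.

*Step 3.* Suppose that $N_{k+1}\ne N_k$ and that the size $N_{k+1}$ was used earlier, its most recent run having begun at iteration $\hat k$. If

$$\frac{f_{N_{k+1}}(x_{\hat k})-f_{N_{k+1}}(x_{k+1})}{k+1-\hat k}\le\gamma(N_{k+1})\,\nu(x_{k+1},N_{k+1}), \tag{5}$$

choose $N_{k+1}^{\min}>N_k^{\min}$. In all other cases the lower bound is unchanged.

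If Step 1 of Algorithm 1 never ends, then $x_k$ is a.s. stationary by (2). Step 1 of Algorithm 2 ends whenever $\nu(x_k,N)\to0$ as $N\to\infty$. As in [11], we consider runs that produce an infinite sequence.

We need two standard properties of the projection. The first is from [4]. The second holds because $\|P_\Omega(x-\alpha g)-x\|$ is nondecreasing in $\alpha$, while its quotient by $\alpha$ is nonincreasing.

**Lemma 3.1.** *For every $k$,*
$$-p_k^Tg_k\ge\|p_k\|^2/\alpha_{\max},\qquad \|P_\Omega(x_k-g_k)-x_k\|\le\max\{1,1/\alpha_{\min}\}\|p_k\|.$$
*In particular, $\|s_k\|^2\le\alpha_{\max}dm_k$.*

The next lemma bounds the precision of each iteration by the predicted decrease of the previous one.

**Lemma 3.2.** *Under A4, for every $k$ we have $N_{k+1}\ge N_k^+\ge N_k^{\min}$ and*
$$\nu_{N_{k+1}+1}\le dm_k.$$

*Proof.* The first claim is immediate from Steps 1 and 2 of Algorithm 2. It survives Step 1 of the next iteration, which can only raise $N_{k+1}$.

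For the second claim it suffices to find $N'\in[N_0,N_k^++1]$ with $\nu(x_k,N')\le dm_k$. If $dm_k<\nu(x_k,N_k)$, take $N'=N_k^+$. If $N$ was lowered at least once, take $N'=N_k^++1$. In the remaining cases $dm_k\ge\nu(x_k,N_k)$ and $N_k\le N_k^+$, so take $N'=N_k$. □

## 4 Convergence theory

We use one result from [11]. It holds on every sample path on which A4 is valid.

**Theorem 4.1.** [11, Theorem 4.1] *Under A1–A5, $N_k\to\infty$.*

The main theorem comes next. Absorbing a sampling error into the decrease is a familiar device in adaptive sampling, see Byrd et al. [5]. A Lyapunov function with a delayed tolerance term appears in Jastrzębski [8]. Here the argument is carried out path by path, so it needs neither unbiasedness nor a monotone schedule.

**Theorem 4.2.** *Let A1–A5 and A7 be satisfied. Then a.s.*

*(i) $\sum_k dm_k<\infty$ and $\sum_k\nu_{N_k+1}<\infty$;*

*(ii) the sequence $\{f(x_k)\}$ converges;*

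*(iii) $r(x_k)\to0$, so every accumulation point of $\{x_k\}$ is stationary for (1).*

*Proof.* Fix a path on which (2), A4 and A7 hold. The line search and (4) give

$$f(x_{k+1})\le f(x_k)-\eta\,dm_k+\varepsilon_k+a_{N_k}\|s_k\|+a_{N_k}^2.$$

By Lemma 3.1,

$$a_{N_k}\|s_k\|\le a_{N_k}\sqrt{\alpha_{\max}dm_k}\le\frac\eta2dm_k+\frac{\alpha_{\max}}{2\eta}a_{N_k}^2.$$

By Theorem 4.1, A7 and Lemma 3.2, for all large $k$,

$$\Big(1+\frac{\alpha_{\max}}{2\eta}\Big)a_{N_k}^2\le\frac\eta4\nu_{N_k+1}\le\frac\eta4dm_{k-1}.$$

Hence $\Phi_k=f(x_k)+\frac\eta4dm_{k-1}$ satisfies

$$\Phi_{k+1}\le\Phi_k-\frac\eta4dm_k+\varepsilon_k$$

for all large $k$. Since $\Phi_k$ is bounded below and $\{\varepsilon_k\}$ is summable, $\Phi_k$ converges and $\sum dm_k<\infty$. With Lemma 3.2, this proves (i) and (ii).

Next we show that $p_k\to0$. Suppose that $\|p_k\|\ge c>0$ along a subsequence. There $dm_k\ge\lambda_kc^2/\alpha_{\max}$, so $\lambda_k\to0$, and for large $k$ the trial step $\lambda_k/\beta$ was rejected. The Mean Value Theorem then gives points $x_k'\in\Omega$ with $\|x_k'-x_k\|\to0$ and

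$$(\nabla f_{N_k}(x_k')-g_k)^Tp_k>-(1-\eta)g_k^Tp_k\ge(1-\eta)c^2/\alpha_{\max}.$$

The left side is at most $(2D_{N_k}+\|\nabla f(x_k')-\nabla f(x_k)\|)\operatorname{diam}\Omega$, which tends to zero. This contradiction shows that $p_k\to0$.

Finally, Lemma 3.1 and the nonexpansiveness of $P_\Omega$ give

$$r(x_k)\le\max\{1,1/\alpha_{\min}\}\|p_k\|+D_{N_k}, \tag{6}$$

and (iii) follows. □

We now turn A7 into explicit conditions.

**Lemma 4.1.** *Let A1–A3 be satisfied.*

*(i) If $E[K^p]<\infty$ for some $p\in(1,2]$, then a.s. $a_N=O\big((\ln N/N)^{1-1/p}\big)$.*

*(ii) If $E[K^2+L^2]<\infty$, then a.s. $a_N\le D_N=O\big(\sqrt{\ln\ln N/N}\big)$.*

*Proof.* (i) Put $\mu=E[K^p]$, $B_N=(N/\ln N)^{1/p}$ and $c_N=B_N^{1-p}$. Take a $1/N$-net of $\Omega$ with $O(N^n)$ points. For distinct net points $x,x'$ let

$$X=\frac{F(x',\xi)-F(x,\xi)}{\|x'-x\|},\qquad X'=X\,\mathbf 1_{\{K\le B_N\}}.$$

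Then $|X|\le K$, $|X'|\le B_N$ and $\operatorname{Var}X'\le\mu B_N^{2-p}$. By Bernstein's inequality, the sample mean of $X'$ differs from $E[X']$ by more than $Cc_N$ with probability at most

$$2\exp\Big(-\frac{NC^2c_N^2}{2\mu B_N^{2-p}+\frac43B_NCc_N}\Big)=2\exp\Big(-\frac{C^2\ln N}{2\mu+4C/3}\Big).$$

For large $C$ this is at most $2N^{-2n-2}$. By the Borel–Cantelli lemma, a.s. no such deviation occurs for any pair of net points once $N$ is large.

Moreover $|X-X'|\le c_NK^p$, and the sample means of $K^p$ are a.s. bounded. Thus $|\Delta_N(x')-\Delta_N(x)|\le O(c_N)\|x'-x\|$ uniformly on the net.

The function $\Delta_N$ has the Lipschitz constant $E[K]+N^{-1}\sum_{i\le N}K(\xi^i)=O(1)$. Passing from net points to arbitrary points therefore adds $O(1/N)$. Since $1/N\le c_N^2$ for $N\ge3$, we obtain $a_N=O(c_N)$.

(ii) Each component of $\nabla F(\cdot,\xi)-\nabla f$ is a centered random element of $C(\Omega)$ whose norm and Lipschitz constant are square integrable. Such an element satisfies the central limit theorem in $C(\Omega)$, by Jain and Marcus [7]. By Pisier's theorem [14], see also [13], if an element of a separable Banach space satisfies the central limit theorem and has a square integrable norm, then the sums of $N$ independent copies are a.s. $O(\sqrt{N\ln\ln N})$ in norm. □

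**Corollary 4.1.** *Let A1–A5 be satisfied. Then A7, and hence the conclusions of Theorem 4.2, hold in each of the following cases:*

*(a) $E[K^p]<\infty$ for some $p\in(1,2]$, and a.s. $\nu_N(N/\ln N)^{2-2/p}\to\infty$;*

*(b) $E[K^p]<\infty$ for some $p>4/3$, and $\nu$ is either of the measures (3);*

*(c) $E[K^2+L^2]<\infty$, and a.s. $N\nu_N/\ln\ln N\to\infty$.*

*Proof.* Cases (a) and (c) follow from Lemma 4.1. In (b) we may assume $p\le2$. As $2-2/p>1/2$, it suffices to show that $\liminf\sqrt N\nu_N>0$ a.s.

For the second measure in (3) this is clear, because A4 forces $\inf_\Omega C(x)>0$. For the first, pairing the observations gives

$$\hat\sigma^2(x,N)\ge\frac1{2N}\sum_{i\le N/2}\min\big\{1,(F(x,\xi^{2i-1})-F(x,\xi^{2i}))^2\big\}.$$

By the uniform law of large numbers, the right side converges a.s., uniformly on $\Omega$, to the continuous function $\frac14E[\min\{1,(F(x,\xi^1)-F(x,\xi^2))^2\}]$. At a zero $x$ of this function, $F(x,\xi)$ would be a.s. constant and A4 would fail. So the function has a positive minimum on $\Omega$, and the claim follows. □

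In case (c) we also obtain a rate, counted in iterations.

**Theorem 4.3.** *Let A1–A5 be satisfied, let $E[K^2+L^2]<\infty$, and let $N\nu_N/\ln\ln N\to\infty$ a.s. Then a.s.*
$$\sum_k r(x_k)^2<\infty\qquad\text{and}\qquad\min_{i\le k}r(x_i)=o(k^{-1/2}).$$

*Proof.* The number $\bar L=1+\sup_NN^{-1}\sum_{i\le N}L(\xi^i)$ is a.s. finite, and it is a Lipschitz constant of every $\nabla f_N$ on $\Omega$. By Lemma 3.1, each trial step $\lambda\le2(1-\eta)/(\alpha_{\max}\bar L)$ is accepted. So $\inf_k\lambda_k>0$, and $\sum dm_k<\infty$ gives $\sum\|p_k\|^2<\infty$.

By Lemma 4.1, $D_N^2=o(\nu_{N+1})$, so Theorem 4.2(i) gives $\sum D_{N_k}^2<\infty$. The first claim now follows from (6). The second follows from $\min_{i\le k}r(x_i)^2\le\frac2k\sum_{i\ge k/2}r(x_i)^2$. □

**Remark 1.** Suppose that $\nu=e$ is the second measure in (3), with $C(x)$ bounded. In case (b), Theorem 4.2(i) gives $\sum_k\sup_xe(x,N_k)<\infty$ a.s. This is the growth hypothesis of [11, Theorem 4.4]. In this case the method satisfies it automatically, and no switch to exponential growth is needed.

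## 5 A counterexample at the threshold

Assumption A7 is not among the hypotheses of [11]. We now show that it cannot be replaced by A6, and that it cannot be weakened to $a_N^2=O(\nu_{N+1})$.

**Theorem 5.1.** *Let $q\in[0,1]$ and $\nu(x,N)=(\ln\ln N)^q/N$ for $N\ge16$. Suppose that every increase of the lower bound in Step 3 of Algorithm 2 is by one. Fix any admissible $\alpha_{\min},\alpha_{\max},\alpha_0,\beta,\eta,\{\varepsilon_k\},\gamma$ and any $\varsigma\in(0,1)$. Then there are a problem (1), a point $x_0$ and a size $N_0$ such that*

*(i) $\Omega$ is the product of a disc and a box, and $F(x,\xi)=f(x)+\xi h(x)$, where $f,h\in C^2$ and $\xi$ takes two values $\pm\sigma$ with equal probabilities; thus A1–A6 hold and $K,L$ are bounded;*

*(ii) with probability at least $1-\varsigma$, the sequence $\{x_k\}$ has a nonstationary accumulation point.*

The construction uses a function that increases along an arc of critical points, as discovered by Whitney [19]. It is known that the chain recurrent set of a gradient flow may contain noncritical points, and that this matters for perturbed gradient methods; see Hurley [6] and Tadić and Doucet [17]. Our task is to make Algorithm 2 generate the required perturbations from one i.i.d. sample.

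The variable is $x=(b,v,y,z)$. The point $b$ travels around a circle. The sampling error pushes it forward on one arc and backward on the opposite arc. Algorithm 2 selects a smaller sample on the first arc than on the second, so the forward push prevails. The rotation carries $y$ up a Whitney arc, after which $v$ descends a slope of fixed size. The coordinate $z$ is a clock that restarts this process on ever finer scales.

### 5.1 The problem

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Define

$$R=40\alpha_{\max},\quad R'=\frac{2R}{\alpha_{\min}}+1,\quad C_1=\Big\lceil\frac{100R}{\alpha_{\min}}\Big\rceil,\quad u_+=\frac2{\sqrt{\alpha_{\min}}},\quad u_-=\frac1{\sqrt{8C_1\alpha_{\max}}},$$

$$C_2=\Big\lceil\frac8{\alpha_{\min}u_-^2}\Big\rceil,\qquad C_3=20\alpha_{\max}u_+C_1,\qquad c_*=\frac{\alpha_{\min}u_-}{3C_3}.$$

Then $u_-<u_+$ and $C_2>2C_1$. Three more parameters are chosen in this order: $\sigma$ (in Lemma 5.5), a small height $H>0$, and a large index $j_0$. For $j\ge j_0$ put

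$$M_j=j!,\quad\omega_j=\sqrt{\nu_{M_j}},\quad\kappa_j=M_j^{-1/10},\quad T_j=C_3\omega_jM_j,\quad\delta_j=T_j^{-1/3},\quad\ell_j=j^{-2}.$$

We often drop the index $j$. Notice that

$$\omega^2M\ge1,\qquad\omega=M^{-1/2+o(1)},\qquad\delta=M^{-1/6+o(1)}. \tag{7}$$

All $O$ and $o$ symbols in the construction refer to $j\to\infty$ and are uniform in $k$ and $j_0$. We take $j_0$ so large that the resulting inequalities hold for all $j\ge j_0$.

**The circle.** Choose smooth $2\pi$-periodic functions $m$ and $u$ as follows. The function $m\ge0$ is supported in $(1,2)$ modulo $2\pi$ and has integral $1$ over a period. The function $u$ takes values in $[u_-,u_+]$, equals $u_+$ on $[-1,2]$, and equals $u_-$ on $[3,\pi+2]$. Put $A=\int_0^{2\pi}u$, and define periodic functions $B$ and $h$ by

$$B'(t)=Am(t)-u(t),\qquad h'(t)=m(t-\pi)-m(t),\qquad B(0)=h(0)=0.$$

Then $h=0$ on $[-1,1]$. We regard a periodic function of $t$ as a function of $b\in\mathbb R^2$ by setting $t=\arg b$ and multiplying by $\chi(\|b\|)$. Put $b_*=(1,0)$.

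**The arc.** By Assouad's embedding theorem [1], there are $d$, $C_\Gamma$ and $\Gamma:\mathbb R\to\mathbb R^d$ with $\Gamma(0)=0$ and

$$|s-s'|^{1/3}\le\|\Gamma(s)-\Gamma(s')\|\le C_\Gamma|s-s'|^{1/3}.$$

Let $J=\Gamma([-1,2])$. At $\Gamma(s)\in J$ prescribe the value $s$ and zero first and second derivatives. Since $|s-s'|\le\|\Gamma(s)-\Gamma(s')\|^3$, Whitney's extension theorem [16, Chapter VI, Theorem 4] gives $w_0\in C^2(\mathbb R^d)$ with these data and with Lipschitz second derivatives.

Put $w=H\chi(w_0/c_*)$, and let $Q$ be a cube containing the $1$-neighborhood of $J$. Then $0\le w\le H$ and $w=0$ near the origin. On $Q$,

$$\|\nabla w(y)\|\le C_wH\operatorname{dist}(y,J)^2,\qquad\|\nabla^2w(y)\|\le C_wH\operatorname{dist}(y,J), \tag{8}$$

where $C_w$ does not depend on $H$.

**The coupling.** Fix $\varrho\in(0,1)$ with $C_\Gamma\varrho^{1/3}\le1/4$. For $t\in[i\varrho,(i+1)\varrho]$, $i\in\mathbb Z$, put

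$$Y(t)=\big(1-\chi(t/\varrho-i)\big)\Gamma(i\varrho/T)+\chi(t/\varrho-i)\,\Gamma((i+1)\varrho/T).$$

The curve $Y$ is smooth, vanishes for $|t|\le\varrho/4$, and satisfies $\|Y(t)-\Gamma(t/T)\|\le\delta/4$ and $Y',Y''=O(\delta)$. If $|t-t'|\ge2\pi$, then

$$\|Y(t)-Y(t')\|\ge\big((2\pi)^{1/3}-1/2\big)\delta>\delta.$$

Let $\phi$ be smooth, supported in $\|y\|\le1/2$, and equal to $\|y\|^2/2$ for $\|y\|\le1/4$. Define a function that is periodic in $t$ by

$$W(t,y)=\omega B(t)+\kappa\delta^2\sum_{t'\in t+2\pi\mathbb Z}\chi\Big(1+\frac{t'}T\Big)\chi\Big(2-\frac{t'}T\Big)\phi\Big(\frac{y-Y(t')}\delta\Big).$$

At most one term of the sum is nonzero at any point, so the $C^2$ norm of $W$ is $O(\kappa)$. Near any point with $-1\le t\le T$ and $\|y-Y(t)\|<\delta/4$,

$$W(t,y)=\omega B(t)+\frac\kappa2\|y-Y(t)\|^2. \tag{9}$$

**Stages and phases.** Let $\mathbb D$ be the closed unit disc and $V=(\|b-2b_*\|^2+\|y\|^2)/2$. *Stage* $j$ consists of five *phases*, with the potentials

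$$\kappa(V+v),\qquad\kappa(V-v),\qquad0,\qquad W,\qquad W+\kappa v.$$

List the potentials of stages $j_0,j_0+1,\dots$ in order as $U_1,U_2,\dots$. Put

$$\tilde U_i=U_i+\sum_{l\ge i}\ \max_{\mathbb D\times[0,1]\times Q}|U_{l+1}-U_l|,\qquad\tilde U_0=\tilde U_1.$$

Then $\tilde U_{i+1}\le\tilde U_i$ on $\mathbb D\times[0,1]\times Q$. In stage $j$ the $C^2$ norm of $\tilde U_i$ on a fixed bounded neighborhood of this set is $O(\kappa_j)$.

Assign to the phases consecutive intervals $[Z_i,Z_{i+1})$ of the $z$-axis, with $Z_1=0$ and length $4\ell_j$ in stage $j$. Their total length $Z_\infty$ is finite. On the $i$-th interval put

$$U(x)=\Big(1-\chi\Big(\frac{z-Z_i}{\ell_j}\Big)\Big)\tilde U_{i-1}+\chi\Big(\frac{z-Z_i}{\ell_j}\Big)\tilde U_i. \tag{10}$$

We call the first quarter of the interval the *transition* of the phase. On the other three quarters $U=\tilde U_i$. Put $U=\tilde U_1$ for $z<0$ and $U=0$ for $z\ge Z_\infty$. In stage $j$, the function $U$ and its first two derivatives are $O(j^5\kappa_j)=o(1)$. Hence $U$ is $C^2$. Also $\partial_zU\le0$ at feasible points.

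**The clock.** Let $\bar N_j$ be the least size with $\nu_{\bar N_j}\le\alpha_{\max}(\ell_j/(2RM_j))^2$, and put

$$\zeta_j=\sqrt{\nu_{\bar N_j}/\alpha_{\max}},\qquad\theta_j=1/j+3R'(1-\gamma(\bar N_j)).$$

Then $\bar N/M\to\infty$, $\zeta=(1-o(1))\ell/(2RM)$ and $\theta\to0$. Let $\Lambda:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,3/4]$. In stage $j$ prescribe

- $S(z)=\zeta\big(1-\theta\Lambda(z/(R\zeta))\big)$ on the third quarter of phase 3;
- $S(z)=\omega/j$ on the transition of phase 4;
- $S(z)=\zeta$ on the third quarters of the other phases and on the last quarter of phase 5.

Join consecutive formulas across the gaps by convex combinations with weight $\chi$, as in (10). Put $S=\zeta_{j_0}$ to the left of the first prescribed interval and $S=0$ for $z\ge Z_\infty$. In stage $j$ we have $\zeta/2\le S\le\omega/j$ and $S'=o(1)$, so $S$ is $C^1$.

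Finally, let $\Omega=\mathbb D\times[0,1]\times Q\times[0,Z_\infty]$ and

$$f(x)=(3v^2-2v^3)\,w(y)+U(x)-\int_0^zS,\qquad F(x,\xi)=f(x)+\xi h(b).$$

Take any $x_0\in\Omega$ with $z_0=0$, and $N_0=(j_0-1)!$. Writing $\tau_N=N^{-1}\sum_{i\le N}\xi^i$, we have $f_N=f+\tau_Nh$. Part (i) of Theorem 5.1 holds, A6 being a consequence of the law of the iterated logarithm.

### 5.2 The iterates

Since $\nu_N=(\ln\ln N)^q/N$ is strictly decreasing, Lemma 3.2 and Step 1 of Algorithm 2 give

$$dm_k\le\nu_{N+1}\ \Longrightarrow\ N_{k+1}\ge N, \tag{11}$$

$$dm_k\ge\nu_N,\ N\ge N_k^{\min}\ \Longrightarrow\ N_k^+\le N,\ \text{ with equality if }dm_k=\nu_N. \tag{12}$$

An iteration $k$ belongs to the stage and phase that contain $z_k$. In Lemmas 5.1–5.4 we work on the event

$$\mathcal G=\{|\tau_N|\le N^{-2/5}\text{ for all }N\ge N_0\},$$

and all estimates are uniform on this event.

**Lemma 5.1.** *Step 1 of Algorithm 1 is never activated, $x_{k+1}=P_\Omega(x_k-\alpha_kg_k)$, and $z_k$ increases to $Z_\infty$. Moreover $N_{k+1}\in\{N_k,N_k^+\}$, and $N_{k+1}=N_k^+$ if $h(b_k)=h(b_{k+1})$.*

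*Stage $j$ has at most $C_1M$ iterations, and $N_k^{\min}\le C_1M$ in all of them. The third quarter of each phase has at least $M$ iterations. The transition of phase 4 has $O(1/(j\omega))$ iterations.*

*Proof.* For small $H$ and large $j_0$ we have $\|\nabla^2f_N\|\le(1-\eta)/\alpha_{\max}$ on $\Omega$ for all $N\ge N_0$. By Lemma 3.1, the unit step is accepted and lowers $f_{N_k}$ by at least $\eta\,dm_k$.

In stage $j$, $S\le-\partial_zf_N=O(j^5\kappa_j)=o(\ell_{j+1})$. So $z_k$ increases, stays below $Z_\infty$, and enters each quarter with an overshoot $o(\ell)$. In particular, Step 1 is never activated and $dm_k>0$. If $h(b_k)=h(b_{k+1})$, then $\rho_k=0$ and the candidate $N_k^+$ is accepted.

Stage $j$ has at most $40\ell/(\alpha_{\min}\zeta)+1=(80+o(1))RM/\alpha_{\min}$ iterations. The earlier stages and $N_0$ contribute $o(M)$, so $N_k^{\min}\le N_0+k\le C_1M$.

On a third quarter the steps in $z$ are at most $\alpha_{\max}\zeta\le\ell/(80M)$. On the transition of phase 4 they are at least $\alpha_{\min}\omega/j$. The last two claims follow. □

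The first three phases reset the state, whatever happened before, and raise the lower bound.

**Lemma 5.2.** *At the first iteration of phase 4 of stage $j$,*
$$v=1,\qquad\|b\|=1,\qquad\|b-b_*\|+\|y\|\le1/M_j.$$
*From that iteration on, $N_k\ge M_j$.*

*Proof.* By induction on $j$, or by the choice of $N_0$, we have $N_k\ge(j-1)!$ throughout stage $j$. Hence $\tau_{N_k}=o(\kappa)$.

After the transition of phase 1, $\partial_vf\ge\kappa$. So $v$ reaches $0$ in $O(1/\kappa)$ iterations, and from then on $y_{k+1}=(1-\alpha_k\kappa)y_k$ in this phase. Since $b_*$ is the projection of $(1+\alpha_k\kappa)b_*$ on $\mathbb D$,

$$\|b_{k+1}-b_*\|\le(1-\alpha_k\kappa)\|b_k-b_*\|+\alpha_k|\tau_{N_k}|\,\|\nabla h(b_k)\|\le(1-\alpha_k\kappa/2)\|b_k-b_*\|.$$

The last inequality uses $\nabla h(b)=0$ for $\|b-b_*\|\le1/2$. Thus $\|b-b_*\|+\|y\|\le1/M$ after $O(\kappa^{-1}\ln M)=o(M)$ iterations. The next step puts $b$ on the circle, because

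$$\|b-\alpha_k\kappa(b-2b_*)\|\ge1+\alpha_k\kappa-\|b-b_*\|>1.$$

In phases 2 and 3, $h$ and $w$ vanish near the iterate, and the gradient in $(b,y)$ is $\kappa'\nabla V$ with $0\le\kappa'\le\kappa$. So $\|b-b_*\|$ and $\|y\|$ do not increase. The point $b$ stays on the circle because $b^T(2b_*-b)>0$. After the transition of phase 2 we have $\partial_vf=-\kappa$, and in phase 3 we have $\partial_vf\le0$. Hence $v$ reaches $1$ and stays there.

Now consider the third quarter of phase 3. Only $z$ moves, and all $f_N$ agree with $f$ near the iterates. A period of $S$ has length $R\zeta$, and the steps lie between $\alpha_{\min}\zeta/2$ and $R\zeta/40$. So a period contains at most $R'$ iterates, and each of its two prescribed intervals where $\Lambda$ is constant contains at least nine. On such an interval the gradient is constant, so $\alpha_k=\alpha_{\max}$ from its second iterate on.

Where $\Lambda=0$ this gives $dm_k=\nu_{\bar N}$, and so $N_{k+1}=\bar N$ by (12) and Lemma 5.1. Where $\Lambda=1$ it gives $dm_k=(1-\theta)^2\nu_{\bar N}\le\nu_{\bar N+2}$, and so $N_{k+1}>\bar N$ by (11).

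In each period choose an iteration $k^*$ at which $\Lambda=1$ and $N_{k^*}>\bar N$. Let $k+1$ be the first later index with $N_{k+1}=\bar N$, and let $\hat k$ be as in (5). Then $\hat k<k^*\le k$. These indices lie within three consecutive periods, so $k+1-\hat k\le3R'$.

Every step lowers $f$ by at most $\alpha_{\max}\zeta^2=\nu_{\bar N}$, and step $k^*$ lowers it by at most $(1-\theta)\nu_{\bar N}$. The left side of (5) is therefore at most

$$\Big(1-\frac\theta{3R'}\Big)\nu_{\bar N}\le\gamma(\bar N)\nu_{\bar N},$$

and the lower bound increases. The quarter is at least $2M$ periods long, and the argument applies to all but $o(M)$ periods at its ends. So the lower bound reaches $M$ in this quarter. □

Next we show that in phases 4 and 5 the variable $y$ follows the rotation of $b$, and that the rotation cannot be undone.

**Lemma 5.3.** *Consider the iterations of stage $j$ from the end of the transition of phase 4 to the end of phase 5. There $b_k=(\cos t_k,\sin t_k)$, where the first $t_k$ is $o(1)$ and*

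$$t_{k+1}=t_k+\arctan(\alpha_kG_k),\qquad G_k=O(M^{-2/5}),$$

$$\big|G_k-\omega u(t_k)-(\tau_{N_k}-A\omega)m(t_k)+\tau_{N_k}m(t_k-\pi)\big|\le\omega u_-/4. \tag{13}$$

*Moreover $-1\le t_k\le T$, $\|y_k-Y(t_k)\|=o(\delta)$, and $t_k\ge t_l-2\pi$ for $l\le k$. For those $k$ that belong to phase 4, $v_k=1$ and*

$$dm_k=(1+o(1))\alpha_kG_k^2+o(\omega^2). \tag{14}$$

*Proof.* In phases 4 and 5, near the circle, $f_N$ depends on $b$ only through its angle $t$. Put $G_k=-\partial_tf_{N_k}(x_k)$. The step in $b$ is tangential, and the projection returns it to the circle with the stated change of angle.

In the transition of phase 4, as long as $|t|<\varrho/4$, we have $Y(t)=0$ and $h=w=0$ near the iterate. So $v=1$, $\|y\|$ does not increase, and $t$ changes by $O(\omega)$ per step. By Lemma 5.1 the total change is $O(1/j)$. The transition therefore ends with $t=o(1)$ and $\|y\|\le1/M$.

Put $d_k=y_k-Y(t_k)$. We prove by induction that

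$$-1\le t_k\le T,\qquad\|d_k\|\le2C_wH\delta^2/\kappa. \tag{15}$$

By (7), this holds initially, and the bound on $\|d_k\|$ is $o(\delta)$. Suppose that (15) holds up to $k$. By (9), the expression inside the absolute value in (13) equals $\kappa d_k^TY'(t_k)$. Its modulus is at most a constant independent of $H$ times $H\delta^3$, and $\delta^3=1/T\le\omega/C_3$. This proves (13) for small $H$. Since $N_k\ge M$, it follows that $G_k=O(M^{-2/5})$.

The projection on $Q$ is inactive, so

$$d_{k+1}=(1-\alpha_k\kappa)d_k-\alpha_k(3v_k^2-2v_k^3)\nabla w(y_k)-\big(Y(t_{k+1})-Y(t_k)\big).$$

Here $\|\nabla w(y_k)\|\le C_wH\delta^2$ by (8), and the last term is $O(\delta M^{-2/5})=o(\delta^2)$. Hence $\|d_{k+1}\|\le(1-\alpha_k\kappa)\|d_k\|+2\alpha_kC_wH\delta^2$, which preserves the second bound in (15).

On the intervals $[2\pi i-1,2\pi i+1]$, $i\in\mathbb Z$, inequality (13) gives $\frac34\omega u_+\le G_k\le\frac54\omega u_+$. All steps in $t$ are $o(1)$, so once $t\ge2\pi i-1$ this remains true. Thus $t_{k+1}\ge-1$, and $t_{k+1}\ge t_l-2\pi$ for $l\le k$.

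Each passage over $[2\pi i,2\pi i+1]$ takes at least $1/(2\alpha_{\max}u_+\omega)$ iterations, and the stage has at most $C_1M$ iterations. Therefore $t_{k+1}\le2\pi(2\alpha_{\max}u_+C_1\omega M+1)\le T$. This completes the induction.

It remains to prove (14). In phase 4, $\partial_vf=0$ at $v=1$, so $v$ does not move. After the transition, the contributions of $b$ and $z$ to $dm_k$ are

$$\frac{\alpha_kG_k^2}{\sqrt{1+\alpha_k^2G_k^2}}\qquad\text{and}\qquad\alpha_kS(z_k)^2=o(\omega^2).$$

The contribution of $y$ is $\alpha_k\|g_k^y\|^2$, where $g_k^y=\kappa d_k+\nabla w(y_k)$. By (8), $\nabla^2w=O(\delta)=o(\kappa)$ along the step $y_{k+1}-y_k=-\alpha_kg_k^y$. Hence

$$\|g_{k+1}^y\|\le(1-\alpha_k\kappa/2)\|g_k^y\|+O(\kappa\delta M^{-2/5}).$$

Initially $\|g_k^y\|\le\kappa/M$. So $\|g_k^y\|=O(\delta M^{-2/5})$, which is $o(\omega)$ by (7). □

Put $c_1=\min\{1,u_-/(4\max m)\}$, and let $\mathcal E_j$ be the event that

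$$\tau_N\ge A\omega_j\ \text{ for }M_j\le N\le C_1M_j,\qquad|\tau_N|\le c_1\omega_j\ \text{ for }2C_1M_j\le N\le C_2M_j.$$

**Lemma 5.4.** *On $\mathcal G\cap\mathcal E_j$, stage $j$ contains an iterate with $v_k\in[1/3,2/3]$ and $\partial_vf(x_k)\ge H$.*

*Proof.* We claim that in phase 4, after its transition, the following hold, with intervals understood modulo $2\pi$:

(a) $N_k\le C_1M$ if $t_k\in[1/2,2]$;

(b) $N_k\le C_2M$ if $t_k\in[1/2,\pi+2]$;

(c) $N_k\ge2C_1M$ if $t_k\in[4,\pi+2]$.

At the first such iteration they are vacuous. Suppose that they hold at $k$. Then $N_k\ge M$, the event $\mathcal E_j$ and (13) give

$$G_k\ge\tfrac12\omega u_-\ \text{ always},\qquad G_k\ge\tfrac34\omega u_+\ \text{ if }t_k\in[0,2],\qquad G_k\le\tfrac32\omega u_-\ \text{ if }t_k\in[3,\pi+2].$$

In these three cases $\alpha_kG_k^2$ is, respectively, at least $2\omega^2/C_2$, at least $9\omega^2/4$, and at most $9\omega^2/(32C_1)$. For a fixed integer $C$, both $\nu_{CM}$ and $\nu_{CM+1}$ equal $(1+o(1))\omega^2/C$. So (14) gives, respectively,

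$$dm_k\ge\nu_{C_2M},\qquad dm_k\ge\nu_{C_1M},\qquad dm_k\le\nu_{2C_1M+1}. \tag{16}$$

Notice also that $0<t_{k+1}-t_k=o(1)$.

If $t_{k+1}\in[1/2,2]$, then $t_k\in[0,2]$, and $N_k^+\le C_1M$ by (12) and (16). Either $t_k\in[1/2,2]$ and $N_k\le C_1M$, or $h(b_k)=h(b_{k+1})=0$ and $N_{k+1}=N_k^+$. In both cases (a) holds at $k+1$.

If $t_{k+1}\in(2,\pi+2]$, then $N_k\le C_2M$ by (b), and $N_k^+\le C_2M$ by (12) and (16). Together with (a), this proves (b) at $k+1$. If $t_{k+1}\in[4,\pi+2]$, then $t_k\in[3,\pi+2]$, and (11) and (16) give (c). The claim is proved.

Consequently $t$ advances by at least $\alpha_{\min}\omega u_-/3$ in each of at least $M$ iterations, and so reaches $c_*T-1$. By Lemma 5.3, throughout phase 5 we have $t_k\ge c_*T-1-2\pi$ and $w_0(y_k)=t_k/T+o(1)\ge c_*/2$. Hence $w(y_k)=H$ and

$$\partial_vf(x_k)=6v_k(1-v_k)H+\kappa',\qquad0\le\kappa'\le\kappa,$$

with $\kappa'=\kappa$ after the transition. So $v$ decreases from $1$ to $0$ during phase 5, in steps of length at most $\alpha_{\max}(3H/2+\kappa)<1/3$. Some $v_k$ lies in $[1/3,2/3]$, and there $\partial_vf(x_k)\ge H$. □

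**Lemma 5.5.** *There is $\sigma>0$, independent of $H$ and $j_0$, such that a.s. infinitely many of the events $\mathcal E_j$ occur.*

*Proof.* Let $\psi$ be the continuous function on $[0,C_2]$ that equals $(A+1)s$ on $[0,C_1]$, is affine on $[C_1,2C_1]$, and vanishes on $[2C_1,C_2]$. Put $\sigma^2=\int_0^{C_2}\psi'(s)^2ds$ and $\mu_j=\omega_j^2M_j$. For large $j$ we have $1\le\mu_j\le2\ln j$. The event $\mathcal E_j$ occurs if

$$\Big|\frac{N\tau_N}{\sqrt{\mu_jM_j}}-\psi\Big(\frac N{M_j}\Big)\Big|\le c_1\qquad\text{for }M_j\le N\le C_2M_j. \tag{17}$$

By the theorem of Komlós, Major and Tusnády [9], we may realize the sample together with a standard Brownian motion $\mathcal B$ so that a.s. $N\tau_N=\sigma\mathcal B(N)+O(\ln N)$. The processes

$$X_j(s)=\frac{\mathcal B(C_2M_{j-1}+sM_j)-\mathcal B(C_2M_{j-1})}{\sqrt{M_j}},\qquad0\le s\le C_2-C_2/j,$$

are independent standard Brownian motions. By the law of the iterated logarithm, a.s. $\mathcal B(C_2M_{j-1})/\sqrt{M_j}=O(\sqrt{\ln j/j})$. Therefore

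$$N\tau_N/\sqrt{M_j}=\sigma X_j(N/M_j-C_2/j)+o(1)$$

uniformly in the range of (17). As $\psi$ is Lipschitz, a.s. for all large $j$ condition (17) follows from the event

$$\mathcal E_j'=\Big\{\sup_s\big|X_j(s)-\sqrt{\mu_j}\,\psi(s)/\sigma\big|\le c_1/(2\sigma)\Big\}.$$

The Cameron–Martin formula and the symmetry of Brownian motion give

$$\Pr(\mathcal E_j')\ge\exp(-\mu_j/2)\,\Pr\Big(\sup_{[0,C_2]}|\mathcal B|\le c_1/(2\sigma)\Big)\ge c/j$$

for some $c>0$. The events $\mathcal E_j'$ are independent, so the second Borel–Cantelli lemma applies. □

*Proof of Theorem 5.1.* Part (i) was verified in Section 5.1. Since $N^{2/5}\tau_N\to0$ a.s., we can take $j_0$ so large that $\Pr(\mathcal G)\ge1-\varsigma$. By Lemmas 5.4 and 5.5, on almost every path in $\mathcal G$ infinitely many iterates have $v_k\in[1/3,2/3]$ and $\partial_vf(x_k)\ge H$. An accumulation point of these iterates has the same two properties. Decreasing $v$ is a feasible descent direction at that point, so it is not stationary. □

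## 6 Conclusions

For the variable sample size SPG method of [11], a growth condition on the sample sizes can be replaced by a condition on the precision measure. Under A1–A5 and A7, the objective values converge and all accumulation points are stationary, almost surely. For both measures in (3), A7 follows from a moment of order greater than $4/3$ of the gradient envelope.

For the family $\nu=(\ln\ln N)^q/N$, $q\ge0$, with unit increments of the lower bound, the answer is complete. Stationarity of all accumulation points is guaranteed on every problem satisfying A1–A3 and $E[K^2+L^2]<\infty$ if and only if $q>1$.

The positive results allow any increments of the lower bound. The counterexample does not cover larger increments or measures with $N\nu_N\to0$, and these cases remain open.
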